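\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exs}{\mathbb{E}}
\newcommand{\mn}[2]{|\!|\!| #1 |\!|\!|_{#2}}
\newcommand{\fro}[1]{\mn{#1}{F}}
\newcommand{\opn}[1]{\mn{#1}{\mathrm{op}}}
\newcommand{\nuc}[1]{\mn{#1}{1}}
\newcommand{\ip}[2]{\langle\!\langle #1,\, #2\rangle\!\rangle}
\newcommand{\Ts}{\Theta^*}
\newcommand{\Th}{\widehat{\Theta}}
\newcommand{\Tl}{\widetilde{\Theta}}
\newcommand{\hs}{\hat{s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}[1]{\mathfrak{R}_{\mathrm{#1}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{trace}

\title{Sharp rates for (near) low-rank multivariate regression\\
with the nuclear norm and an ill-conditioned design}
\author{Claude}
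\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for nuclear norm regularization grow with the condition number
$\kappa$ of the design. We determine how much of this growth is real for the
estimation of a $k\times p$ regression matrix in Frobenius norm. The noise is
Gaussian, and the design is either fixed and nonsingular, or Gaussian with
$n\ge 16p$ samples. For every design covariance and every sequence of bounds
on the singular values, we find the worst-case error of the optimally tuned
estimator up to universal constants. For rank $r$ matrices, the factor $\kappa$
in the bound of Negahban and Wainwright can be replaced by
$\min\{\kappa,\sqrt{\min\{k,p\}/r}\}$, and in general by nothing smaller.
Simple estimators avoid this factor. However, in the worst case over rank $r$
matrices, no convex penalty improves on the nuclear norm by more than a
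constant if it is orthogonally invariant (even when chosen by an oracle), or if
it is fixed without knowledge of the eigenvectors of the design. The upper
bounds follow from a deterministic inequality that holds at every
regularization level.
\end{abstract}

\section{Introduction}

Regularized estimators for high-dimensional problems are usually analyzed by
combining two estimates. One is a lower bound on the curvature of the loss. The
other is an upper bound on the noise, which dictates the weight of the penalty.
When the covariates have similar variance in all directions, the two fit
together and give optimal rates. Otherwise the curvature is set by the weakest
direction and the noise by the strongest, and their ratio appears in the final
bound. Such a factor might be due to the proof, the tuning, the estimator, or
the statistical problem itself.

This paper separates these possibilities for multivariate regression with a
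(near) low-rank matrix $\Ts\in\R^{k\times p}$. Nuclear norm regularization for
this model was studied by Yuan et al.~\cite{YELM}. Negahban and
Wainwright~\cite[Corollary 3]{NW} considered $n$ samples with $N(0,\Sigma)$
covariates and noise variance $\nu^2$. Assuming
$\sum_j\sigma_j(\Ts)^q\le R_q$ for some $q\in[0,1]$, they proved that with high
probability
\begin{equation}\label{EqnNW}
\fro{\Th-\Ts}^2\le C R_q\,(\kappa\tau^2)^{1-q/2},
\qquad \kappa=\frac{\sigma_{\max}(\Sigma)}{\sigma_{\min}(\Sigma)},
\quad \tau^2=\frac{\nu^2(k+p)}{n\,\sigma_{\min}(\Sigma)},
\end{equation}
and they asked for lower bounds matching their rates. The minimax bounds that
followed~\cite{RT,KLT,CP} match for nearly isometric designs, and so do not
decide the role of $\kappa$. For prediction error, Bunea et al.~\cite{BSW}
showed that a rank penalty needs no condition on the design. Their bound for
the nuclear norm contains a condition number, as does that of
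Giraud~\cite{Giraud}.

More is known for sparse vectors. The closest work is that of Pathak and
Ma~\cite{PM}. Over designs constrained through their smallest singular value,
they showed that the Lasso is polynomially suboptimal under any tuning, whereas
thresholded least squares is optimal. Our two-scale examples and our use of
thresholded least squares as a benchmark follow their lead. Bellec~\cite{Bellec}
identified two sources of prediction error for convex penalties, a noise
barrier and a large-signal bias, and our lower bounds use Frobenius norm
counterparts of both. Barriers for whole families of penalties in vector
regression were proved by Zhang et al.~\cite{ZWJ} and by Celentano and
Montanari~\cite{CM}.

Our aim is to go beyond bad examples and obtain matching bounds for
\emph{each} covariance. Theorem~\ref{ThmDet} is a deterministic error bound
that does not require the regularization weight to dominate the noise.
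Dropping this requirement is essential, since the best weight often violates
it. The difficulty is that the nuclear norm program does not decouple, even
when the covariance is diagonal. We handle this by showing that, within a
narrow window of its singular values, the solution behaves like a ridge
regression. Theorem~\ref{ThmRate} then gives the error under optimal tuning for
every covariance and every profile of singular values. Theorem~\ref{ThmConvex}
shows that, for exactly low-rank matrices, two broad families of convex
penalties do no better.

We then specialize these results. Corollary~\ref{CorKappa} gives the optimal
form of the bound~\eqref{EqnNW}: the factor $\kappa$ is necessary up to an
explicit critical value, and stops growing there. Corollary~\ref{CorRatio}
finds the largest possible ratio to the minimax risk of the same design. In
particular, for $k=p$ and rank $r\ge\sqrt p$, there are designs on which the
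nuclear norm gains only a constant factor over least squares, although a factor
of order $p/r$ is available. As a by-product, Corollary~\ref{CorVAR} shows that
the analogous factor in the autoregressive bound of~\cite{NW} comes from the
tuning.

Section~\ref{SecSetup} sets up the problem, and Section~\ref{SecResults} states
the results. Section~\ref{SecProofs} contains the proofs, with technical lemmas
deferred to the appendices.

\paragraph{Notation:} We put $m=\min\{k,p\}$. Singular values are written
$\sigma_1\ge\sigma_2\ge\cdots$. The nuclear, operator and Frobenius norms are
$\nuc{\cdot}$, $\opn{\cdot}$ and $\fro{\cdot}$, and $\ip{A}{B}=\tr(A^TB)$.
Standard basis vectors are denoted $e_j$. The letters $c,C,C_i$ denote positive
universal constants, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants.
Standard facts that we use are stated in Appendix~\ref{AppFacts}.

\section{Background and problem set-up}\label{SecSetup}

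\subsection{The observation model}

We observe $Y_i=\Ts Z_i+W_i$ for $i=1,\dots,n$, where the noise vectors
$W_i\sim N(0,\nu^2I_k)$ are independent of each other and of the covariates
$Z_i\in\R^p$. Let $S=\frac1n\sum_iZ_iZ_i^T$, and fix a matrix $\Sigma\succ0$.
We call the design \emph{typical} if
\begin{equation}\label{EqnTypical}
\tfrac14\Sigma\preceq S\preceq4\Sigma .
\end{equation}
Any fixed nonsingular design is typical with $\Sigma=S$. If the $Z_i$ are
i.i.d.\ $N(0,\Sigma)$ and $n\ge16p$, the design is typical with probability at
least $1-2e^{-n/32}$~\cite{DS}. Except in Corollary~\ref{CorVAR}, we condition
on a typical design, and all probabilities and expectations refer to the noise.

We list the eigenvalues of $\Sigma$ in \emph{increasing} order
$s_1\le\dots\le s_p$, and choose coordinates in which
$\Sigma=\mathrm{diag}(s_1,\dots,s_p)$. The eigenvalues
$\hs_1\le\dots\le\hs_p$ of $S$ then satisfy $s_j/4\le\hs_j\le4s_j$. The least
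squares estimator is
\begin{equation}\label{EqnLS}
\Tl=\Ts+E,\qquad E=\eps\,GS^{-1/2},\qquad \eps=\nu/\sqrt n,
\end{equation}
where $G\in\R^{k\times p}$ has i.i.d.\ $N(0,1)$ entries.

\subsection{Regression with convex regularization}

A \emph{convex penalty} is a proper, lower semicontinuous, convex function
$\rho:\R^{k\times p}\to(-\infty,\infty]$, so that convex constraints are
included. The loss $\frac1{2n}\sum_i\|Y_i-\Theta Z_i\|_2^2$ equals
$\frac12\fro{(\Theta-\Tl)S^{1/2}}^2$ up to a term free of $\Theta$. Hence the
penalized estimator is
\begin{equation}\label{EqnProgram}
\Th_\rho=\arg\min_\Theta\Big\{\tfrac12\fro{(\Theta-\Tl)S^{1/2}}^2+\rho(\Theta)\Big\},
\end{equation}
and it is characterized by $(\Tl-\Th_\rho)S\in\partial\rho(\Th_\rho)$. We call
$\rho$ \emph{invariant} if $\rho(U\Theta V)=\rho(\Theta)$ for all orthogonal
$U,V$. For $\rho=\lambda\nuc{\cdot}$ with $\lambda\ge0$ we write $\Th_\lambda$,
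and the optimality condition becomes
\begin{equation}\label{EqnKKT}
\Th_\lambda+\lambda QS^{-1}=\Tl,\qquad Q\in\partial\nuc{\Th_\lambda}.
\end{equation}
Here $\opn Q\le1$, and $Q^Tu_i=v_i$ for each singular pair $(u_i,v_i)$ of
$\Th_\lambda$ with positive singular value.

\section{Main results and some consequences}\label{SecResults}

\subsection{Results for general designs}

The usual tuning rule~\cite{NW} is $\lambda\ge2\opn{ES}$. To handle smaller
weights, we measure how much of the noise has to be set aside before a given
weight dominates the rest:
\[
D(\lambda):=\min\big\{\fro{\Xi}\;:\;\opn{(E-\Xi)S}\le\lambda\big\}.
\]
This function is nonincreasing, is at most $\fro E$, and is unchanged when $E$
is replaced by $-E$.

\begin{theorem}\label{ThmDet}
For arbitrary matrices $S\succ0$, $\Ts$ and $E$, and every $\lambda\ge0$,
\begin{equation}\label{EqnDet}
D(\lambda)\;\le\;\fro{\Th_\lambda-\Ts}\;\le\;31\,D(\lambda/2)
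+30\Big(\sum_{j=1}^m\min\Big\{\sigma_j(\Ts),\frac{\lambda}{\hs_j}\Big\}^2\Big)^{1/2}.
\end{equation}
\end{theorem}

Under the usual rule $D(\lambda/2)=0$, and we recover the deterministic bound
of~\cite{NW} for this model, with the individual eigenvalues $\hs_j$ in place
of the smallest one. The main point is that the coefficient of $D(\lambda/2)$
does not depend on $S$.

We next evaluate the error for Gaussian noise. A \emph{profile} is a sequence
$\infty\ge a_1\ge\dots\ge a_m\ge0$. For $0\le\ell\le p$, with $\omega_0=0$,
define
\[
\omega_\ell^2=ks_\ell+\sum_{j\le\ell}s_j,\qquad
V_\ell=k\sum_{j>\ell}\frac1{s_j},\qquad
B_a(\lambda)^2=\sum_{j=1}^m\min\Big\{a_j,\frac\lambda{s_j}\Big\}^2,
\]
and
\begin{equation}\label{EqnPhi}
\Phi(a):=\min_{0\le\ell\le p}\big\{B_a(\eps\omega_\ell)^2+\eps^2V_\ell\big\}.
\end{equation}
A weight of order $\eps\omega_\ell$ suppresses the noise in the $\ell$ weakest
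directions. The first term in~\eqref{EqnPhi} is the resulting bias, and the
second is the variance of least squares in the remaining directions.

\begin{theorem}\label{ThmRate}
Fix $\Sigma\succ0$ and a profile $a$. The following hold for every typical design.
\begin{enumerate}
\item[(a)] Let $\ell$ attain the minimum in~\eqref{EqnPhi}, and set
$\lambda=18\eps\omega_\ell$. If $\sigma_j(\Ts)\le a_j$ for all $j$, then
$\fro{\Th_\lambda-\Ts}^2\le C\,\Phi(a)$ with probability at least $1-2e^{-4k}$.
\item[(b)] If $a_1<\infty$ and $\Ts=\sum_{j\le m}a_je_je_j^T$, then
$\inf_{\lambda\ge0}\fro{\Th_\lambda-\Ts}^2\ge c\,\Phi(a)$ with probability at
least $1/3$.
\end{enumerate}
\end{theorem}

The infimum in part (b) is inside the probability, so it covers every
data-dependent tuning. Neither the weight in (a) nor the matrix in (b) depends
on the realized design, so both parts apply to random designs.

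For matrices of rank at most $r$, where $1\le r\le m$, we can compare the
nuclear norm with other procedures. With all suprema over $\Ts$ restricted to
$\rank(\Ts)\le r$, define
\begin{align*}
\Risk{nuc}&=\inf_{\lambda\ge0}\,\sup_{\Ts}\Exs\fro{\Th_\lambda-\Ts}^2, &
\Risk{inv}&=\sup_{\Ts}\Exs\inf_{\rho\text{ convex, invariant}}\fro{\Th_\rho-\Ts}^2,\\
\Risk{all}&=\inf_{\Th}\,\sup_{\Ts}\Exs\fro{\Th-\Ts}^2, &
\Risk{cvx}&=\inf_{\rho\text{ convex}}\,\sup_{O}\,\sup_{\Ts}\Exs_O\fro{\Th_\rho-\Ts}^2 .
\end{align*}
Here $\Risk{all}$ is the minimax risk over all estimators. In $\Risk{inv}$, an
oracle that sees the data and $\Ts$ picks the penalty. In $\Risk{cvx}$, the
matrix $O$ is orthogonal and $\Exs_O$ refers to the rotated design $(OZ_i)_i$.
Thus the penalty is an arbitrary convex function, which may depend on $r$,
$\eps$ and the eigenvalues of the design, but not on its eigenvectors.

\begin{theorem}\label{ThmConvex}
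For every $\Sigma\succ0$, every typical design and every $1\le r\le m$,
\begin{align}
\Risk{nuc}\asymp\Risk{inv}\asymp\Risk{cvx}&\asymp
\Phi_r:=\frac{\nu^2}{n}\min_{0\le\ell\le p}
\Big\{\omega_\ell^2\sum_{j\le r}\frac1{s_j^2}+k\sum_{j>\ell}\frac1{s_j}\Big\},
\label{EqnPhir}\\
\Risk{all}&\asymp\Phi_r^*:=\frac{\nu^2}{n}
\Big\{k\sum_{j\le r}\frac1{s_j}+r\sum_{j\le p}\frac1{s_j}\Big\}.\label{EqnMinimax}
\end{align}
\end{theorem}

The rate~\eqref{EqnMinimax} is a routine benchmark, attained by truncating the
singular value decomposition of $\Tl$. Some restriction on the penalty is
needed in~\eqref{EqnPhir}. The penalty $\lambda\nuc{\Theta S^{1/2}}$ leads to
soft thresholding of $\Tl S^{1/2}$, and so achieves squared error $O(r\tau^2)$
for every typical design. By Corollary~\ref{CorKappa} below, $\Phi_r$ can be
much larger.

\subsection{Results for specific classes of designs}

We first return to the bound~\eqref{EqnNW}. For $q\in(0,2]$, let
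$\mathbb B_q(R_q)$ be the set of matrices with $\sum_j\sigma_j^q\le R_q$, and
let $\mathbb B_0(R_0)$ be the set of matrices of rank at most
$R_0\in\{1,\dots,m\}$. Given $s>0$ and $\kappa\ge1$, put
$\tau^2=\nu^2(k+p)/(ns)$ and
\[
\kappa_*=\Big(\frac{m\tau^q}{R_q}\Big)^{2/(4-q)},\qquad
\Psi=\min\Big\{R_q\big(\min\{\kappa,\kappa_*\}\,\tau^2\big)^{1-q/2},\;\;
m\tau^2,\;\;R_q^{2/q}\Big\},
\]
where the last term is omitted if $q=0$.

\begin{corollary}[Optimal dependence on the condition number]\label{CorKappa}
Let $p\ge2$ and $q\in[0,2]$. Consider covariances with
$\sigma_{\min}(\Sigma)=s$ and $\sigma_{\max}(\Sigma)\le\kappa s$.
\begin{enumerate}
\item[(a)] There is a weight $\lambda$ such that, for every such $\Sigma$,
every typical design and every $\Ts\in\mathbb B_q(R_q)$, we have
$\fro{\Th_\lambda-\Ts}^2\le C\Psi$ with probability at least $1-e^{-(k+p)}$.
\item[(b)] There are such a $\Sigma$ and a matrix $\Ts\in\mathbb B_q(R_q)$ for
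which, on every typical design,
$\inf_{\lambda\ge0}\fro{\Th_\lambda-\Ts}^2\ge c\Psi$ with probability at least $1/3$.
\end{enumerate}
\end{corollary}

\noindent\textbf{Remarks:} The last two terms of $\Psi$ are the trivial bounds
for least squares and for the zero estimator. Apart from these, the
bound~\eqref{EqnNW} is sharp for $\kappa\le\kappa_*$, and can be improved by
retuning for $\kappa\gg\kappa_*$. For rank $r$,
\[
\Psi=\frac{\nu^2\,r(k+p)}{n\,\sigma_{\min}(\Sigma)}\;
\min\Big\{\kappa,\sqrt{\frac mr}\Big\}.
\]
By comparison, soft thresholding the singular values of $\Tl$ gives squared
error $O(R_q\tau^{2-q})$ for every $\kappa$. This familiar bound is
Theorem~\ref{ThmDet} with $S$ replaced by $I$ and $\lambda=12\tau$.

\medskip

Corollary~\ref{CorKappa} measures all designs against the common scale $\tau$.
One can instead compare the nuclear norm with the minimax risk of the same
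design.

\begin{corollary}[Largest loss of efficiency]\label{CorRatio}
Let $\alpha=1+p/k$ and $1\le r\le m$. Over fixed designs whose matrix $S$ has
condition number at most $\kappa$,
\[
\sup\frac{\Risk{nuc}}{\Risk{all}}\asymp
\min\Big\{\kappa^2,\;\alpha\kappa,\;\alpha\sqrt m,\;\frac mr\Big\}.
\]
The same holds with $\Risk{inv}$ or $\Risk{cvx}$ in the numerator.
\end{corollary}

\noindent\textbf{Remarks:} For square matrices the ratio is of order
$\min\{\kappa,\sqrt p,p/r\}$. When covariates greatly outnumber responses, it
can be quadratic in $\kappa$. The proof shows that least squares is always
within a factor $O(m/r)$ of the minimax risk. Hence, whenever $m/r$ is the
smallest term, there is a design on which all these penalties gain only a
constant over least squares.

\begin{example}[Polynomial decay]
The loss also occurs for ordinary spectra. Let $k=p$ and $r\le p/2$, and let
$\Sigma$ have eigenvalues $i^{-\beta}$, $1\le i\le p$, with $\beta>0$. Up to
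constants depending on $\beta$, we have $\Phi_r^*\asymp\eps^2rp^{\beta+1}$. For
$\ell=p-L\ge1$, the expression minimized in~\eqref{EqnPhir} is of order
$p\{rp^{2\beta}(L+1)^{-\beta}+L^{\beta+1}\}$. The best choice is
$L\asymp p(r/p)^{1/(2\beta+1)}$, which gives
\[
\Risk{nuc}/\Risk{all}\asymp(p/r)^{\beta/(2\beta+1)}.
\]
The bound~\eqref{EqnNW} exceeds the minimax risk by a factor of order $p^\beta$.
\end{example}

Since Theorem~\ref{ThmDet} is deterministic, it also applies to dependent data.
Consider a stationary autoregression $Z_{t+1}=\Ts Z_t+W_t$ with i.i.d.\
$N(0,\nu^2I_p)$ innovations, and take $Y_t=Z_{t+1}$ for $t=1,\dots,n$.

\begin{corollary}[Autoregressive models]\label{CorVAR}
Suppose that $\opn{\Ts}\le\gamma<1$, that $\Ts\in\mathbb B_q(R_q)$ with
$q\in[0,2]$, and that $n\ge C_1p/(1-\gamma)$. With
$\lambda=C_2\nu^2\sqrt{p/n}$, we have
$\fro{\Th_\lambda-\Ts}^2\le C_3R_q(p/n)^{1-q/2}$ with probability at least
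$1-3e^{-p}$.
\end{corollary}

Corollary 4 of~\cite{NW} uses a larger weight and has the additional factor
$[\kappa/(1-\gamma)]^{2-q}$, where $\kappa$ is the condition number of the
stationary covariance. The factor can be removed because this covariance has
few large eigenvalues. For unpenalized least squares, rates that do not degrade
with slow mixing are due to Simchowitz et al.~\cite{SMTJR}.

\section{Proofs}\label{SecProofs}

\subsection{Proof of Theorem~\ref{ThmDet}}

Write $\Th=\Th_\lambda$. By~\eqref{EqnKKT}, the matrix $\Xi=\Th-\Ts$ satisfies
$(E-\Xi)S=\lambda Q$. It is therefore feasible in the definition of
$D(\lambda)$, which proves the lower bound.

The upper bound is trivial for $\lambda=0$, so let $\lambda>0$. Let $\Xi$
attain $D(\lambda/2)$, and set $\Theta=\Ts+\Xi$ and $H=\lambda S^{-1}$. Then
\begin{equation}\label{EqnBasic}
\Th+QH=\Theta+\tfrac12Q_0H\qquad\text{for some $Q_0$ with }\opn{Q_0}\le1 .
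\end{equation}
For a matrix $A$ and $t>0$, let $N_A(t)=\#\{j:\sigma_j(A)\ge t\}$.

\begin{lemma}\label{LemWindow}
For every $t>0$, at most $N_\Theta(t/4)$ singular values of $\Th$ lie in $[t,5t/4)$.
\end{lemma}

\begin{proof}
Let $(u_i,v_i)_{i\in J}$ be the singular pairs of $\Th$ in this window. Take a
unit vector $u=\sum_{i\in J}c_iu_i$, and let $v=\sum_{i\in J}c_iv_i$. Then
$\|v\|_2=1$, $Q^Tu=v$, and $\Th^Tu=tv+w$ with $\|w\|_2\le t/4$. Applying the
transpose of~\eqref{EqnBasic} to $u$ gives the ridge-type identity
\[
v=(tI+H)^{-1}(\Theta^Tu-w)+\tfrac12(tI+H)^{-1}HQ_0^Tu .
\]
Since $H\succ0$, we have $\opn{(tI+H)^{-1}}\le1/t$ and
$\opn{(tI+H)^{-1}H}\le1$. Therefore
$1\le\|\Theta^Tu\|_2/t+\frac14+\frac12$. Thus $\|\Theta^Tu\|_2\ge t/4$ on the
unit sphere of a subspace of dimension $|J|$, and the claim follows from the
min-max principle.
\end{proof}

Let $\Delta=\Th-\Theta$. Weyl's inequality gives
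$N_{A+B}(x+y)\le N_A(x)+N_B(y)$, so that
\[
N_\Delta(2t)\le N_\Theta(t)+N_{\Th}(t),\qquad
N_{\Th}(5t)\le N_\Theta(t)+N_\Delta(4t).
\]
Since $(5/4)^8>5$, eight windows cover $[t,5t)$, and Lemma~\ref{LemWindow}
gives $N_{\Th}(t)\le8N_\Theta(t/4)+N_{\Th}(5t)$. Combining these three
inequalities,
\[
N_\Delta(2t)-N_\Delta(4t)\le10\,N_\Theta(t/4).
\]
On the other hand, $\Delta=(\frac12Q_0-Q)H$ by~\eqref{EqnBasic}. Hence
$\sigma_j(\Delta)\le\frac32\lambda/\hs_j$, and
$N_\Delta(2t)\le\#\{j\le m:\lambda/\hs_j\ge t/4\}$. Put
$\mu_j=\min\{\sigma_j(\Theta),\lambda/\hs_j\}$. Both sequences in this minimum
are nonincreasing, so
\[
N_\Delta(2t)-N_\Delta(4t)\le10\,\#\{j:\mu_j\ge t/4\}.
\]
Integrating against $2t\,dt$ over $(0,\infty)$ yields
$(\frac14-\frac1{16})\fro\Delta^2\le160\|\mu\|_2^2$, whence
$\fro\Delta\le30\|\mu\|_2$. By Mirsky's inequality, replacing $\Theta$ by $\Ts$
in the definition of $\mu$ changes $\|\mu\|_2$ by at most $\fro\Xi$. Since
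$\Th-\Ts=\Delta+\Xi$, the bound~\eqref{EqnDet} follows.

\subsection{Proof of Theorem~\ref{ThmRate}}

We need two lemmas, proved in Appendices~\ref{AppNoise} and~\ref{AppBias}. The
first evaluates $D$.

\begin{lemma}\label{LemNoise}
Consider the noise~\eqref{EqnLS} with a typical design.
\begin{enumerate}
\item[(a)] For each $0\le\ell\le p$, we have
$D(9\eps\omega_\ell)\le8\eps\sqrt{V_\ell}$ with probability at least $1-2e^{-4k}$.
\item[(b)] For each $1\le\ell\le p$, we have
$D(\eps\omega_\ell/240)\ge\eps\sqrt{V_{\ell-1}}/160$ with probability at least $2/3$.
\end{enumerate}
\end{lemma}

A particular noise matrix can cancel the bias. The second lemma shows that $E$
and $-E$ cannot both do so, even if they are given different weights.

\begin{lemma}\label{LemBias}
Let $\Ts=\sum_{j\le m}a_je_je_j^T$, let the design be typical, and let $E$ and
$\lambda_+,\lambda_-\ge0$ be arbitrary. Let $\Delta_\pm$ be the error of the
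nuclear norm estimator computed from $\Tl=\Ts\pm E$ with weight $\lambda_\pm$.
Then $\max_\pm\fro{\Delta_\pm}\ge B_a(\lambda_++\lambda_-)/33$.
\end{lemma}

The function $B_a$ is nondecreasing, and $B_a(x\lambda)\le xB_a(\lambda)$ for
$x\ge1$. Theorem~\ref{ThmDet} and Lemma~\ref{LemNoise}(a) therefore bound the
error in part (a) by $248\,\eps\sqrt{V_\ell}+30\cdot72\,B_a(\eps\omega_\ell)$,
as required.

For part (b), write $\Phi=\Phi(a)$ and assume $\Phi>0$. Let $\ell$ be the
smallest index with $\eps^2V_\ell\le\Phi/2$. It exists because $V_p=0$, and it
is positive because $\Phi\le\eps^2V_0$. By its minimality and the definition of
$\Phi$,
\begin{equation}\label{EqnCross}
\eps^2V_{\ell-1}\ge\Phi/2\qquad\text{and}\qquad B_a(\eps\omega_\ell)^2\ge\Phi/2 .
\end{equation}
Suppose that the event of Lemma~\ref{LemNoise}(b) occurs, and take any weights
$\lambda_\pm$. If one of them is at most $\eps\omega_\ell/240$, then the
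corresponding error is at least $\eps\sqrt{V_{\ell-1}}/160$, by the lower bound
in Theorem~\ref{ThmDet}. Otherwise Lemma~\ref{LemBias} shows that one of the
errors is at least $B_a(\eps\omega_\ell)/(33\cdot120)$.

Hence, with probability at least $2/3$, at least one of the noise matrices $E$
and $-E$ gives squared error at least $c\Phi$ for every weight. The two have
the same law, so each does so with probability at least $1/3$.

\subsection{Proof of Theorem~\ref{ThmConvex}}

Put $b_r=\sum_{j\le r}s_j^{-2}$. Then $\Phi_r=\Phi(a)$ for the profile with $r$
infinite entries followed by zeros. In the lower bounds, $\ell$ denotes the
index in~\eqref{EqnCross}, so that
\begin{equation}\label{EqnCrossR}
\min\{\eps^2V_{\ell-1},\;\eps^2\omega_\ell^2b_r\}\ge\Phi_r/2 .
\end{equation}

\paragraph{Upper bound for the three penalized risks:} The nuclear norm is
invariant, so $\Risk{inv}$ and $\Risk{cvx}$ are at most $\Risk{nuc}$. Take the
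weight from Theorem~\ref{ThmRate}(a). Outside the event of
Lemma~\ref{LemNoise}(a), use $D\le\fro E$. Theorem~\ref{ThmDet} and the
Cauchy--Schwarz inequality give
\[
\Risk{nuc}\lesssim\Phi_r+e^{-2k}\big(\Exs\fro E^4\big)^{1/2}
\lesssim\Phi_r+ke^{-2k}\eps^2\tr\Sigma^{-1}\lesssim\Phi_r .
\]
The last step holds because
$\omega_i^2b_r+V_i\ge\sum_{j\le i}s_j/s_1^2+V_i\ge\tr\Sigma^{-1}$ for every $i$.

\paragraph{Lower bound on $\Risk{cvx}$:} Let $\rho$ have worst-case risk
$\delta^2<\infty$. We claim that every subgradient $A_0$ of $\rho$, at any
point $\Theta_1$, satisfies
\begin{equation}\label{EqnSubgrad}
\sum_{j\le r}\sigma_j(A_0)^2/\hs_j^2\le\delta^2 .
\end{equation}
Let $(u_j,v_j)$ be the singular pairs of $A_0$. Rotate the design so that its
matrix $S'$ satisfies $S'v_j=\hs_jv_j$ for $j\le r$. Take $\Ts=M\Theta_0$,
where $M>0$ and $\Theta_0=\sum_{j\le r}\sigma_j(A_0)\hs_j^{-2}u_jv_j^T$. With
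$\Delta=\Th_\rho-\Ts$, the matrix $A=(E-\Delta)S'$ belongs to
$\partial\rho(M\Theta_0+\Delta)$. Monotonicity of the subdifferential gives
\[
\ip{A_0}{\Theta_0}\le\ip{A}{\Theta_0}+\frac1M\ip{A-A_0}{\Delta-\Theta_1}.
\]
Now take expectations. Since $\Exs E=0$ and $\Exs\fro\Delta^2\le\delta^2$, the
first term on the right has mean at most $\delta\fro{\Theta_0S'}$, and the mean
of the second tends to zero as $M\to\infty$. Both $\ip{A_0}{\Theta_0}$ and
$\fro{\Theta_0S'}^2$ equal the left side of~\eqref{EqnSubgrad}, so the claim
follows.

Return to the original design and take $\Ts=0$. The matrix $A=(E-\Delta)S$ is a
subgradient, so it obeys~\eqref{EqnSubgrad}. Let $A_r$ be its best rank $r$
approximation. Von Neumann's inequality gives $\fro{A_rS^{-1}}\le\delta$, and
we also have $\opn{A-A_r}\le\sigma_r(A)\le4\delta/\sqrt{b_r}$. Using
$\Xi=\Delta+A_rS^{-1}$ in the definition of $D$, we obtain
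\[
\Exs\,D\big(4\delta/\sqrt{b_r}\big)^2\le\Exs(\fro\Delta+\delta)^2\le4\delta^2 .
\]
If $4\delta/\sqrt{b_r}\le\eps\omega_\ell/240$, Lemma~\ref{LemNoise}(b) implies
$\delta^2\gtrsim\eps^2V_{\ell-1}$. Otherwise
$\delta^2\gtrsim\eps^2\omega_\ell^2b_r$. In both cases $\delta^2\gtrsim\Phi_r$
by~\eqref{EqnCrossR}.

\paragraph{Lower bound on $\Risk{inv}$:} Let $\rho$ be invariant, and write
$\Th=\Th_\rho$ and $A=(\Tl-\Th)S$. The subgradient inequality gives
$\ip{A}{U\Th V}\le\ip A\Th$ for all orthogonal $U,V$. Maximizing over $U,V$
yields the standard condition~\cite{Lewis}
\begin{equation}\label{EqnVN}
\ip A\Th=\sum_j\sigma_j(A)\,\sigma_j(\Th).
\end{equation}
Conversely, any $\Th$ satisfying~\eqref{EqnVN} arises from the convex invariant
penalty $\sum_j\sigma_j(A)\sigma_j(\cdot)$.

Let $d=\lceil r/2\rceil$, $\Theta_0=\sum_{i\le d}\sum_{j\le i}e_je_j^T$ and
$\Ts=M\Theta_0$. Let $f_M(E)\le\fro E$ be the distance from $\Ts$ to the closed
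set of matrices $\Th$ satisfying~\eqref{EqnVN}. By symmetry and Fatou's lemma,
it suffices to show that
\begin{equation}\label{EqnLiminf}
\liminf_{M\to\infty}\big\{f_M(E)^2+f_M(-E)^2\big\}\ge c\,\Phi_r
\quad\text{with probability at least }2/3 .
\end{equation}

Fix $E$, and pass to a sequence that attains the lower limit and along which
the two optimal errors converge, say to $\Delta_\pm$. Put
$A_\pm=(\pm E-\Delta_\pm)S$. Dividing~\eqref{EqnVN} by $M$ and taking limits,
we find that each $A\in\{A_+,A_-\}$ satisfies
\[
\sum_{i\le d}\;\sum_{j\le i}\big(\sigma_j(A)-A_{jj}\big)=0 .
\]
Each inner sum is nonnegative by von Neumann's inequality, so
$A_{jj}=\sigma_j(A)$ for all $j\le d$. An entry equal to the operator norm is
the only nonzero entry in its row and column. By induction, row $j$ of $A$ is
$\sigma_j(A)e_j^T$ for $j\le d$, and rows $d,\dots,k$ form a matrix of operator
norm $\sigma_d(A)$.

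Write $\lambda_\pm=\sigma_d(A_\pm)$. Since $(S^{-1})_{jj}\ge1/(4s_j)$ and
$b_d\ge b_r/2$, the first $d$ rows of $\Delta_++\Delta_-=-(A_++A_-)S^{-1}$ give
\[
\fro{\Delta_++\Delta_-}^2\ge(\lambda_++\lambda_-)^2\,b_r/32 .
\]
Rows $d,\dots,k$ give $\fro{\Delta_+}\ge D'(\lambda_+)$, where $D'$ is the
function $D$ for these rows of $E$. There are at least $k/2$ such rows, so
Lemma~\ref{LemNoise}(b) yields
$D'(\eps\omega_\ell/480)\ge\eps\sqrt{V_{\ell-1}}/320$ with probability at least
$2/3$. Distinguishing whether or not $\lambda_+\le\eps\omega_\ell/480$, and
using~\eqref{EqnCrossR}, we obtain~\eqref{EqnLiminf}.

\paragraph{The minimax risk:} On a linear subspace of parameters, least squares
is minimax. For matrices supported on the first $r$ rows, its risk is
$\eps^2r\tr S^{-1}$. For matrices supported on the first $r$ columns, it is
$\eps^2k\tr(S_{[r]}^{-1})$, where $S_{[r]}$ is the leading $r\times r$ block of
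$S$. Together with~\eqref{EqnTypical}, this gives $\Risk{all}\ge\Phi_r^*/8$.

Conversely, let $\Delta$ be the error of the best rank $r$ approximation of
$\Tl$. Write $E=E_1+E_2$, where $E_1$ keeps the first $r$ columns in the
eigenbasis of $S$. Since $\rank\Delta\le2r$,
\[
\fro\Delta^2\le2\ip E\Delta\le2\big(\fro{E_1}+\sqrt{2r}\,\opn{E_2}\big)\fro\Delta .
\]
We have $\Exs\fro{E_1}^2=\eps^2k\sum_{j\le r}1/\hs_j$. By~\eqref{EqnChevet} and
concentration, $\Exs\opn{E_2}^2\lesssim\eps^2(k/\hs_r+\tr S^{-1})$. As
$r/\hs_r\le\sum_{j\le r}1/\hs_j$, we conclude that $\Risk{all}\lesssim\Phi_r^*$.

\subsection{Proof of Corollary~\ref{CorKappa}}

The value $\kappa_*$ solves $R_q(\kappa_*\tau^2)^{1-q/2}=m\tau^2/\kappa_*$.

(a) With probability at least $1-e^{-(k+p)}$ we have $\opn G\le3\sqrt{k+p}$.
Given $t>0$, let $\Xi=E\Pi$, where $\Pi$ projects onto the eigenvectors of $S$
with $\hs_j>4ts$. Then
\[
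\opn{(E-\Xi)S}\le6s\tau\sqrt t,\qquad \fro\Xi^2\le\tfrac94\,m\tau^2/t,
\]
and $\Xi=0$ if $t=\kappa$. Take $\lambda=12s\tau\sqrt t$, so that
$\lambda/\hs_j\le48\tau\sqrt t$. On $\mathbb B_q(R_q)$, the sum
$\sum_j\min\{\sigma_j,x\}^2$ is at most $R_qx^{2-q}$, and also at most
$R_q^{2/q}$ if $q>0$. Theorem~\ref{ThmDet} with $t=\min\{\kappa,\kappa_*\}$
therefore gives the first term of $\Psi$, and with $t=\kappa$ it gives the
third. The second term is attained by $\lambda=0$.

(b) By scaling, take $s=1$. Let $t=\max\{1,\min\{\kappa,\kappa_*\}\}$. Set
$s_j=1$ for $j\le\lceil p/2\rceil$ and $s_j=t$ otherwise. If $\ell\le3p/4$,
then $\eps^2V_\ell\ge m\tau^2/(8t)$, because $kp\ge m(k+p)/2$. If $\ell>3p/4$,
then $\ell-\lceil p/2\rceil\ge\max\{1,p/4-1/2\}\ge p/6$, so
$\eps^2\omega_\ell^2\ge t\tau^2/6$. At least the first half of $s_1,\dots,s_m$
equal one. Hence, with $x=\tau\sqrt t$, every profile satisfies
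\[
\Phi(a)\ge\frac1{12}\min\Big\{\frac{m\tau^2}t,\;\sum_{j\le m}\min\{a_j,x\}^2\Big\}.
\]
If $R_qx^{-q}<1$, take $a=(R_q^{1/q},0,\dots,0)$. Otherwise let $a$ have
$\min\{m,\lfloor R_qx^{-q}\rfloor\}$ entries equal to $x$, followed by zeros.
This gives
\[
\Phi(a)\gtrsim\min\big\{m\tau^2/t,\;R_q(t\tau^2)^{1-q/2},\;R_q^{2/q}\big\}.
\]
If $\kappa_*\ge1$, the first term here is at least the second, which is the
first term of $\Psi$. If $\kappa_*<1$, then $t=1$ and the second term is at
least the first, which is $m\tau^2$. In both cases $\Phi(a)\gtrsim\Psi$, and
Theorem~\ref{ThmRate}(b) applies.

\subsection{Proof of Corollary~\ref{CorRatio}}

By Theorem~\ref{ThmConvex} with $\Sigma=S$, it suffices to study
$\Phi_r/\Phi_r^*$, and we may set $\eps=1$. Let $h=\sum_{j\le r}1/s_j$, so that
$\Phi_r^*=kh+r\tr\Sigma^{-1}$. Three choices of $\ell$ give the upper bound.
\begin{itemize}
\item The choice $\ell=0$ gives $\Phi_r\le k\tr\Sigma^{-1}\le(m/r)\Phi_r^*$.
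When $m=p$, the last step uses $h\ge(r/p)\tr\Sigma^{-1}$.
\item The choice $\ell=p$ gives $\Phi_r\le(k+p)\kappa h$. This is at most
$\alpha\kappa\Phi_r^*$. It is also at most $\kappa^2\Phi_r^*$, because
$ph\le\kappa r\tr\Sigma^{-1}$.
\item The choice $\ell=\#\{j:s_j\le t\}$ gives $\Phi_r\le(k+p)(th^2+m/t)$. At
$t=\sqrt m/h$ this is at most $2\alpha\sqrt m\,\Phi_r^*$.
\end{itemize}

For the lower bound, let $L$ be the minimum in the statement. Since
$\Risk{nuc}\ge\Risk{all}$, we may assume $L\ge2$, and then $r\le p/2$. Set
\[
t=\max\{\sqrt L,\;L/\alpha\}\le\min\{\kappa,\sqrt m\},\qquad
d=\lceil rL/t^2\rceil\le r .
\]
Let $s_j=1$ for $j\le d$ and $s_j=t$ otherwise. Splitting at $\ell=3p/4$ as
above gives $\Phi_r\ge\frac18(k+p)\min\{m/t,\,dt\}$, whereas
$\Phi_r^*\le(k+p)(2d/\alpha+r/t)$. Thus
\[
\frac{\Phi_r}{\Phi_r^*}\gtrsim
\min\Big\{\frac{\alpha m}{td},\;\frac mr,\;\alpha t,\;\frac{dt^2}r\Big\}.
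\]
The last three terms are at least $L$. For the first, note that
$d\le2\max\{1,rL/t^2\}$, that $\alpha m/t\ge\alpha\sqrt m\ge L$, and that
$(\alpha t)(m/r)/L\ge L$. It is therefore at least $L/2$.

\subsection{Proof of Corollary~\ref{CorVAR}}

Let $\Sigma=\Ts\Sigma(\Ts)^T+\nu^2I$ be the stationary covariance, and let
$E=\Tl-\Ts$. The following lemma is proved in Appendix~\ref{AppVAR}.

\begin{lemma}\label{LemVAR}
If $n\ge C_1p/(1-\gamma)$, then with probability at least $1-3e^{-p}$ we have
$\frac12\Sigma\preceq S\preceq\frac32\Sigma$ and $\opn{ES^{1/2}}\le C\nu\sqrt{p/n}$.
\end{lemma}

Let $\eta_1\ge\dots\ge\eta_d$ be the eigenvalues of $\Sigma/\nu^2$ that exceed
$2$. Horn's inequality gives
$\prod_{j\le d}(\eta_j-1)\le\prod_{j\le d}\sigma_j(\Ts)^2\eta_j$, so
$\prod_{j\le d}\sigma_j(\Ts)^2\ge2^{-d}$. It follows that $d\le2R_q$. This is
immediate for $q=0$, and follows from the arithmetic-geometric mean inequality
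for $q>0$.

On the event of Lemma~\ref{LemVAR}, the projection $\Pi$ onto the eigenvectors
of $S$ with $\hs_j>3\nu^2$ thus has rank at most $2R_q$. For $\Xi=E\Pi$ we get
$\fro\Xi^2\lesssim R_qp/n$ and $\opn{(E-\Xi)S}\lesssim\nu^2\sqrt{p/n}$. Since
$\hs_1\ge\nu^2/2$ and $p\le n$, the claim follows from Theorem~\ref{ThmDet}.

\section{Discussion}

In multivariate regression, the condition number in the bound~\eqref{EqnNW} has
two sources. Up to the critical value $\kappa_*$, it is a cost of the estimator
that no tuning avoids. Beyond that value, it comes from requiring the weight to
dominate all of the noise. For exactly low-rank matrices, the first cost is
shared by both families of convex penalties in Theorem~\ref{ThmConvex}.

Two questions remain. Our lower bounds for general penalties use arbitrarily
large signals, so they do not cover the balls $\mathbb B_q(R_q)$ with $q>0$.
Also, Lemma~\ref{LemWindow} uses the fact that the design acts by right
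multiplication with an invertible matrix. We do not know the corresponding
rates for the general observation operators of~\cite{NW}.

\appendix

\section{Proof of Lemma~\ref{LemNoise}}\label{AppNoise}

Take $\eps=1$ and work in the eigenbasis of $S$. Column $j$ of $E$ is then
$g_j/\sqrt{\hs_j}$, with independent $g_j\sim N(0,I_k)$. Let $\hat\omega_\ell$
and $\hat V_\ell$ be defined with $\hs_j$ in place of $s_j$. The quantities
$\hat\omega_\ell$ and $\hat V_\ell^{1/2}$ are within a factor of two of
$\omega_\ell$ and $V_\ell^{1/2}$. Put $T=\sum_{j\le\ell}\hs_j$.

(a) Let $\Xi$ keep the columns $j>\ell$ of $E$. By~\eqref{EqnChevet} and
concentration with $x=3\sqrt k$, each of the bounds
\[
\opn{(E-\Xi)S}\le4\sqrt{k\hs_\ell}+\sqrt T\le\sqrt{17}\,\hat\omega_\ell,\qquad
\fro\Xi\le\hat V_\ell^{1/2}+3\sqrt{k/\hs_{\ell+1}}\le4\hat V_\ell^{1/2}
\]
fails with probability at most $e^{-4k}$. For $\ell=0$ the first matrix
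vanishes, and for $\ell=p$ the second does. The claim follows.

(b) Call $j$ \emph{good} if $\|g_j\|_2\ge\sqrt k/20$. By the Chernoff bound,
each index fails to be good with probability at most $(e/400)^{k/2}\le1/12$.
Two applications of Markov's inequality show that, with probability at least
$2/3$,
\[
\sum_{j\le\ell,\ j\text{ good}}\hs_j\ge\frac T2\qquad\text{and}\qquad
\sum_{j\ge\ell,\ j\text{ good}}\frac1{\hs_j}\ge\frac{\hat V_{\ell-1}}{2k}.
\]
On this event, suppose that $A=(E-\Xi)S$ satisfies
$\opn A\le\omega_\ell/240\le\hat\omega_\ell/120$. Then
$\opn A^2\le\max\{k\hs_\ell,T\}/7200$. Let $J$ be the set of columns with
$\|A_j\|_2>\sqrt{k\hs_j}/40$. Column $j$ of $\Xi$ is
$(\sqrt{\hs_j}g_j-A_j)/\hs_j$, so
\[
\fro\Xi^2\ge\frac{kF}{1600},\qquad\text{where }
F=\sum_{j\text{ good},\ j\notin J}\frac1{\hs_j}.
\]
It remains to show that $F\ge\hat V_{\ell-1}/(4k)$.

If $T\le k\hs_\ell$, then $J$ contains no index $j\ge\ell$, and this is
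immediate. Otherwise, $\fro A^2\le k\opn A^2\le kT/7200$ implies
$\sum_{j\in J}\hs_j\le T/4$. We have $1/\hs_j\ge\hs_j/\hs_\ell^2$ for
$j\le\ell$, and the reverse inequality for $j\ge\ell$. Restricting the sum $F$
to each of these two ranges in turn gives
\[
F\ge\frac{T}{4\hs_\ell^2}\qquad\text{and}\qquad
F\ge\frac{\hat V_{\ell-1}}{2k}-\frac T{4\hs_\ell^2}.
\]
Adding the two inequalities completes the proof.

\section{Proof of Lemma~\ref{LemBias}}\label{AppBias}

Let $\delta=\max_\pm\fro{\Delta_\pm}$ and $\Lambda=\lambda_++\lambda_-$. We may
assume $\Lambda>0$. Let $\Th_\pm$ and $Q_\pm$ be the solutions and subgradients
in~\eqref{EqnKKT}, and put $\bar Q=(\lambda_+Q_++\lambda_-Q_-)/\Lambda$. Adding
the two optimality conditions cancels the noise:
\begin{equation}\label{EqnCancel}
\Lambda\,\fro{\bar QS^{-1}}=\fro{\Delta_++\Delta_-}\le2\delta .
\end{equation}

Write $|A|=(A^TA)^{1/2}$. Since $Q_\pm^T\Th_\pm=|\Th_\pm|$, the
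Araki--Yamagami inequality gives
\[
\fro{Q_\pm^T\Ts-|\Ts|}\le\fro{\Delta_\pm}+\fro{\,|\Th_\pm|-|\Ts|\,}\le(1+\sqrt2)\,\delta .
\]
By convexity the same bound holds for $\bar Q$. The $j$th diagonal entry of
$\bar Q^T\Ts-|\Ts|$ is $a_j(\bar Q_{jj}-1)$. Hence the indices $j\le m$ with
$\bar Q_{jj}<1/2$ satisfy $\sum a_j^2\le24\delta^2$.

For any other $j\le m$, let $z^T$ be row $j$ of $\bar Q$. Then $\|z\|_2\le1$ and
$z_j\ge1/2$, so
\[
\|S^{-1}z\|_2\ge z^TS^{-1}z\ge\tfrac14z^T\Sigma^{-1}z\ge\frac1{16s_j}.
\]
By~\eqref{EqnCancel}, these indices satisfy
$\sum\Lambda^2/s_j^2\le1024\,\delta^2$. Altogether
$B_a(\Lambda)^2\le1048\,\delta^2\le(33\delta)^2$.

\section{Proof of Lemma~\ref{LemVAR}}\label{AppVAR}

Fix $u$ with $u^T\Sigma u=1$. Put $y_t=u^TZ_t$ and $u_i=((\Ts)^T)^iu$. For
$h\ge0$,
\[
|\Exs y_ty_{t+h}|=\nu^2\Big|\sum_{i\ge0}u_i^Tu_{i+h}\Big|
\le\gamma^h\nu^2\sum_{i\ge0}\|u_i\|_2^2=\gamma^h .
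\]
The covariance of $y=(y_1,\dots,y_n)$ thus has trace $n$ and operator norm at
most $2/(1-\gamma)$. By the Hanson--Wright inequality,
$|\,\|y\|_2^2/n-1|\le1/4$ except with probability $2e^{-cn(1-\gamma)}$. Let
$\Sigma^{1/2}u$ range over a $1/4$-net of the sphere with at most $9^p$ points.
For $C_1$ large, we obtain $\opn{\Sigma^{-1/2}S\Sigma^{-1/2}-I}\le1/2$ except
with probability $2e^{-p}$.

For a unit vector $w$, let $X=\sum_t(w^TW_t)y_t$. Since $W_t$ is independent of
the past, $\exp(\theta X-\theta^2\nu^2\|y\|_2^2/2)$ has mean one for every
$\theta$. Hence
\[
\mathbb P\big[X\ge x,\ \|y\|_2^2\le2n\big]\le e^{-x^2/(4n\nu^2)}.
\]
Take $x=C\nu\sqrt{np}$ and a union bound over pairs of net points. Outside a
further event of probability $e^{-p}$, this gives
$\opn{\frac1n\sum_tW_tZ_t^T\Sigma^{-1/2}}\lesssim\nu\sqrt{p/n}$. Finally,
$ES^{1/2}=\frac1n\sum_tW_tZ_t^TS^{-1/2}$ and
$\opn{\Sigma^{1/2}S^{-1/2}}\le\sqrt2$.

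\section{Some useful standard results}\label{AppFacts}

The following matrix inequalities can be found in Bhatia~\cite{Bhatia}.
Rectangular matrices are covered by padding with zeros.
\begin{itemize}
\item Weyl: $\sigma_{i+j+1}(A+B)\le\sigma_{i+1}(A)+\sigma_{j+1}(B)$.
\item Mirsky: $\sum_j(\sigma_j(A)-\sigma_j(B))^2\le\fro{A-B}^2$.
\item Von Neumann: $\max_{U,V}\ip A{UBV}=\sum_j\sigma_j(A)\sigma_j(B)$, where
$U,V$ range over orthogonal matrices.
\item Horn: $\prod_{j\le d}\sigma_j(AB)\le\prod_{j\le d}\sigma_j(A)\sigma_j(B)$.
\item Araki--Yamagami~\cite{AY}: $\fro{\,|A|-|B|\,}\le\sqrt2\,\fro{A-B}$.
\end{itemize}
If $G$ is a standard Gaussian matrix with $k$ rows and $T$ is a fixed matrix, then
\begin{equation}\label{EqnChevet}
\Exs\opn{GT}\le\sqrt k\,\opn T+\fro T,\qquad \Exs\fro{GT}^2=k\fro T^2 .
\end{equation}
Each of these two norms of $GT$ exceeds its mean by $x\opn T$ with probability
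at most $e^{-x^2/2}$; see~\cite[Section 10]{HMT}. For $y\sim N(0,K)$, the
Hanson--Wright inequality states that
\[
\mathbb P\big[\,|\,\|y\|_2^2-\tr K|\ge x\big]
\le2\exp\big(-c\min\{x^2/\fro K^2,\;x/\opn K\}\big).
\]
This inequality and the net arguments are in Vershynin~\cite{Vershynin}.

\end{document}
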